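# Reducing fixed point problems to equilibrium problems in CAT(0) spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In a Hilbert space, the fixed points of a nonexpansive mapping $T$ are the solutions of a monotone equilibrium problem. We ask which complete CAT(0) spaces allow a reduction of this kind. The bifunction $f$ must be pseudo-monotone and zero on the diagonal, and each $f(x,\cdot)$ must be a convex function determined by a bounded number of values of $T$. We prove that a Hadamard manifold allows such a reduction if and only if its dimension is at most two or its curvature is constant. In these cases the single value $Tx$ suffices. In real hyperbolic spaces and $\mathbb R$-trees we give explicit reductions that are also Lipschitz-type continuous. On $\mathbb H^n$, $n\ge2$, no reduction using only $Tx$ is monotone for every $T$.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 53C20.

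*Key words and phrases.* CAT(0) space, Hadamard manifold, Equilibrium problem, Nonexpansive mapping, Constant curvature.

## 1. Introduction

A metric space $(X,d)$ is geodesic when any two points $x,y$ are the ends of an isometric copy $[x,y]$ of an interval. It is a CAT(0) space when, in addition, distances between points of a geodesic triangle never exceed the corresponding distances in a Euclidean triangle with the same side lengths. Segments are then unique, and convexity of sets and functions is understood along them.

Hilbert spaces, complete $\mathbb R$-trees, real hyperbolic spaces and the complex Hilbert ball are complete CAT(0) spaces. So are Hadamard manifolds, that is, smooth, finite-dimensional, complete, simply connected Riemannian manifolds of nonpositive sectional curvature (see [2, 6]). On a Hadamard manifold we write $\log_x=\exp_x^{-1}$.

Throughout, $C$ is a nonempty closed convex subset of a complete CAT(0) space $X$. The equilibrium problem [5] for $f:C\times C\to\mathbb R$ has the solution set
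$$EP(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
The bifunction $f$ is monotone if $f(x,y)+f(y,x)\le0$ for all $x,y$, and pseudo-monotone if $f(x,y)\ge0$ implies $f(y,x)\le0$. A mapping $T:C\to C$ is nonexpansive if it is $1$-Lipschitz, and $F(T)$ is its fixed point set.

Ali, Harbau and Alasan [1] studied a Halpern extragradient method for finding a point of
$$\bigcap_{j=1}^mF(T_j)\ \cap\ \bigcap_{i=1}^NEP(f_i,C),\tag{1.1}$$
where the $T_j$ are nonexpansive and the $f_i$ are pseudo-monotone and convex in the second variable. Their method treats the bifunctions by minimizing functions of the form $f_i(x,\cdot)+\frac1{2\lambda}d^2(x_n,\cdot)$. It has a separate step for the mappings.

In a Hilbert space the two kinds of constraint are not really different, because $F(T)=EP(f_T,C)$ for the monotone bifunction
$$f_T(x,y)=\langle x-Tx,\,y-x\rangle.\tag{1.2}$$
We ask whether they are different in CAT(0) spaces.

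**Definition 1.1.** A *reduction on $C$ with $k$ evaluations* assigns to every nonexpansive $T:C\to C$ a bifunction $f_T:C\times C\to\mathbb R$ with the following properties.

- **(R1)** $f_T$ is pseudo-monotone, $f_T(x,x)=0$, and $f_T(x,\cdot)$ is convex and lower semicontinuous.
- **(R2)** $EP(f_T,C)=F(T)$.
- **(R3)** The function $f_T(x,\cdot)$ is determined by $x$ and by $Ty_1,\dots,Ty_k$, where each $y_i\in C$ is determined by $x,Ty_1,\dots,Ty_{i-1}$.

The reduction is *pointwise* if $f_T(x,y)=G(x,Tx,y)$ for a function $G$ independent of $T$.

Some restriction like (R3) is needed to exclude $d(y,F(T))-d(x,F(T))$, which presupposes the answer. Condition (R3) says that each minimization problem in the algorithm can be set up at a bounded cost. The evaluation points may lie anywhere and may be chosen adaptively, but they do not depend on the minimization variable $y$. No continuity of the rule is required.

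Earlier work concerns particular formulas. Colao, López, Marino and Martín-Márquez [8] used $-\langle\log_xTx,\log_xy\rangle$ on Hadamard manifolds. Kristály, Li, López-Acedo and Nicolae [10] showed that the functions $\langle v,\log_x(\cdot)\rangle$ are all affine, equivalently all convex, only in Euclidean space; see also Wang, Li and Yao [15].

Khatibzadeh and Mohebbi [9] pointed out the same lack of convexity for the quasilinearization of Berg and Nikolaev [4]. Busemann functions serve as convex substitutes for linear terms in [3, 14], but Example 4.1 shows that the resulting analogue of (1.2) is not a reduction on $\mathbb H^n$. None of these results decides whether some other formula works.

In this paper we settle the question for Hadamard manifolds. A reduction exists exactly when the dimension is at most two or the curvature is constant (Theorem 3.5). We also give explicit Lipschitz-type reductions in real hyperbolic spaces of any dimension and in $\mathbb R$-trees. Finally, we show that a pointwise reduction on $\mathbb H^n$, $n\ge2$, cannot be monotone. We do not classify all singular CAT(0) spaces.

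The nonexistence proof uses two classical ideas: the curvature computation behind Cartan's axiom of planes [7], and the resisting oracle of Nemirovski and Yudin [13]. For related restrictions on convex sets in Riemannian manifolds, see Lytchak and Petrunin [11].

## 2. Preliminaries

The bifunctions in [1] are subject to four conditions.

- $A_1$: each $f(x,\cdot)$ is convex and lower semicontinuous.
- $A_2$: each $f(\cdot,y)$ is upper semicontinuous along $\Delta$-convergent sequences.
- $A_3$: for some $d_1,d_2>0$, $\ f(x,z)-f(x,y)-f(y,z)\le d_1d^2(x,y)+d_2d^2(y,z)$.
- $A_4$: $f$ is pseudo-monotone.

Condition $A_3$ is called Lipschitz-type continuity. If $C$ is locally compact, $\Delta$-convergence in $C$ is ordinary convergence, so continuity implies $A_2$.

We use the Cauchy–Schwarz inequality of CAT(0) spaces [4] in the form
$$d^2(p,z)-d^2(p,y)-d^2(q,z)+d^2(q,y)\le2\,d(p,q)\,d(y,z).\tag{2.1}$$
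For $x,p\in X$ put
$$H(x,p)=\{q\in X:d(q,p)\le d(q,x)\}.$$

**Lemma 2.1.** *The following mappings of $X$ are nonexpansive.*

1. *The mapping $S_{q,p}$ that sends $y$ to the point of $[q,p]$ at distance $\min\{d(q,y),d(q,p)\}$ from $q$.*
2. *For fixed $x$ and $\rho>0$, the mapping $\Pi_\rho$ that sends $y$ to the point of $[x,y]$ at distance $\psi(d(x,y))$ from $x$, where $\psi(s)=\max\{0,\min\{s,2\rho-s\}\}$.*

*Proof.* Part 1 is immediate. By triangle comparison it suffices to prove part 2 in the Euclidean plane with $x=0$. For unit vectors $a,b$,
$$|\psi(s)a-\psi(t)b|^2=(\psi(s)-\psi(t))^2+\psi(s)\psi(t)|a-b|^2\le(s-t)^2+st|a-b|^2=|sa-tb|^2.\qquad\square$$

**Lemma 2.2.** *Let $f_T$ satisfy (R1) and (R2).*

1. *$f_T(x,q)\le0$ for all $x\in C$ and $q\in F(T)$.*
2. *Suppose that a neighbourhood of $x$ in $C$ is isometric to an open ball of a Hadamard manifold. If $f_T(x,\cdot)\le0$ near $x$, then $Tx=x$.*

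*Moreover, every pointwise reduction satisfies $G(x,p,\cdot)\le0$ on $H(x,p)\cap C$.*

*Proof.* Part 1 follows from $f_T(q,x)\ge0$ and pseudo-monotonicity.

For part 2 put $g=f_T(x,\cdot)$. If $y$ is near $x$ and $y'$ is its reflection in $x$, then $0=2g(x)\le g(y)+g(y')$. Hence $g=0$ near $x$. A local minimum of a convex function is global, so $x\in EP(f_T,C)=F(T)$.

Finally, if $q\in H(x,p)\cap C$, then $S_{q,p}$ fixes $q$ and sends $x$ to $p$. Apply part 1. $\square$

**Lemma 2.3.** *Suppose that $h(x,z)-h(x,y)-h(y,z)\le d(x,y)d(y,z)$ and $|f(x,y)-h(x,y)|\le\frac12d^2(x,y)$ for all $x,y,z\in C$. Then $f$ satisfies $A_3$ with $d_1=d_2=2$.*

*Proof.* Put $a=d(x,y)$ and $b=d(y,z)$. The left side of $A_3$ is at most
$$ab+\tfrac12\big((a+b)^2+a^2+b^2\big)=(a+b)^2\le2a^2+2b^2.\qquad\square$$

**Definition 2.1.** A continuous vector field $V$ on a Hadamard manifold is *dissipative* if $t\mapsto\langle V(c(t)),\dot c(t)\rangle$ is nonincreasing for every geodesic $c$.

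This is a local property. The next lemma is standard; its first part is due to Németh [12].

**Lemma 2.4.** *Let $M$ be a Hadamard manifold.*

1. *If $S:M\to M$ is nonexpansive, then $y\mapsto\log_ySy$ is dissipative.*
2. *If $V$ is dissipative and $V(q)=0$, then exactly one integral curve on $[0,\infty)$ starts at each point. The time-$\tau$ maps are nonexpansive and fix $q$.*

*Proof.* The function $t\mapsto d(\exp_y(t\log_ySy),\exp_z(t\log_zSz))$ is convex, and it is no larger at $1$ than at $0$. Its derivative at $0$ is therefore nonpositive. The first variation formula gives part 1.

In part 2, Peano's theorem gives local integral curves. By the first variation formula, the distance between any two of them is nonincreasing. This gives uniqueness and nonexpansiveness. Comparison with the constant curve $q$ keeps every curve bounded, so it exists for all positive time. $\square$

## 3. Main results

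We first construct reductions, beginning with real hyperbolic space. For a real Hilbert space $E$, give $\mathbb R\oplus E$ the form $\langle y,z\rangle_L=-y_0z_0+\langle y',z'\rangle$, and let
$$\mathbb H=\{y:\langle y,y\rangle_L=-1,\ y_0>0\},\qquad\cosh d(y,z)=-\langle y,z\rangle_L.$$
We write $\mathbb H^n$ when $\dim E=n$. If $\langle\nu,\nu\rangle_L=1$, then $\operatorname{arsinh}\langle\nu,\cdot\rangle_L$ is the signed distance from the hyperplane $\nu^\perp\cap\mathbb H$. It is $1$-Lipschitz, and both sides of the hyperplane are convex.

**Theorem 3.1.** *Let $C\subset\mathbb H$ be nonempty, closed and convex. Then*
$$f_T(x,y)=\tanh\big(d(x,Tx)\big)\Big(d\big(y,H(x,Tx)\big)-\tfrac12d(x,Tx)\Big)\tag{3.1}$$
*is a pointwise reduction on $C$. Each $f_T$ is continuous and satisfies $A_3$ with $d_1=d_2=2$.*

*Proof.* For $x\ne p$ and $\varepsilon=d(x,p)$, define $\sigma_{x,p}$ by
$$\sinh\sigma_{x,p}(y)=\frac{\langle x-p,y\rangle_L}{2\sinh(\varepsilon/2)}.$$
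This is the signed distance from the bisector of $[x,p]$. We have
$$\sigma_{x,p}(x)=\varepsilon/2,\qquad \sigma_{p,x}=-\sigma_{x,p},\qquad d(y,H(x,p))=\max\{\sigma_{x,p}(y),0\}.$$

The set $H(x,Tx)$ is convex, so $f_T(x,\cdot)$ is convex, and $f_T(x,x)=0$. Continuity is clear where $Tx\ne x$. At the remaining points it follows from $|f_T(x,y)|\le d(x,Tx)d(x,y)$. If $Tx=x$, then $f_T(x,\cdot)=0$, and otherwise $f_T(x,Tx)<0$. This proves (R2).

Let $x\ne y$. The number $f_T(x,y)$ has the same sign as
$$\langle x-Tx,\,y-x\rangle_L=\langle x-y,\,Tx-x\rangle_L,$$
and hence the same sign as $\sigma_{x,y}(Tx)-\frac12d(x,y)$. If $f_T(x,y)\ge0$ and $f_T(y,x)>0$, it follows that
$$d(Tx,Ty)\ge\sigma_{x,y}(Tx)-\sigma_{x,y}(Ty)=\sigma_{x,y}(Tx)+\sigma_{y,x}(Ty)>d(x,y).$$
This is impossible, so $f_T$ is pseudo-monotone.

For $A_3$, put $\Psi(p,y)=\log\cosh d(p,y)$ and $h(x,y)=\Psi(Tx,y)-\Psi(Tx,x)$. Let $a,b$ be unit vectors at $p,y$. Split them into components $a_1,b_1$ along the geodesic from $p$ to $y$ and normal components $a^\perp,b^\perp$. Differentiating $\log(-\langle p,y\rangle_L)$ gives
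$$\partial_a\partial_b\Psi=-\frac{a_1b_1}{\cosh^2d(p,y)}-\frac{\langle a^\perp,b^\perp\rangle_L}{\cosh d(p,y)},$$
which has modulus at most $1$. Integrating over $[Tx,Ty]\times[y,z]$, we obtain
$$h(x,z)-h(x,y)-h(y,z)\le d(Tx,Ty)\,d(y,z)\le d(x,y)\,d(y,z).$$

By Lemma 2.3 it remains to show that $|f_T(x,y)-h(x,y)|\le D^2/2$, where $D=d(x,y)$. This is clear if $Tx=x$ or $y=x$. Otherwise put $\varepsilon=d(x,Tx)$, $\theta=\angle_x(Tx,y)$ and $l=-D\tanh\varepsilon\cos\theta$.

Along $[x,y]$, the functions $h(x,\cdot)$ and $f_T(x,\cdot)$ are convex, start at $0$, and have initial slope $l/D$. So both are at least $l$ at $y$. Along the same segment, with $\sigma=\sigma_{x,Tx}$,
$$h''=1-(h')^2\le1,\qquad\sigma''=\big(1-(\sigma')^2\big)\tanh\sigma\le1.$$
Therefore $h(x,y)-l\le D^2/2$, and
$$f_T(x,y)-l\le\tanh\varepsilon\cdot\max\{D^2/2,\ D-\varepsilon/2\}\le D^2/2,$$
because $\varepsilon(D-\varepsilon/2)\le D^2/2$. Both values thus lie in $[l,l+D^2/2]$. $\square$

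**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a complete $\mathbb R$-tree. For $x,y\in C$, let $s$ be the length of $[x,Tx]\cap[x,y]$, and put $a=\frac12d(x,Tx)$ and $\mu=\min\{s,a\}$. Then*
$$f_T(x,y)=(a-\mu)\big(d(x,y)-2s\big)-\tfrac12\mu^2$$
*is a pointwise reduction on $C$. Each $f_T$ is continuous and satisfies $A_3$ with $d_1=d_2=2$.*

*Proof.* Put $D=d(x,y)$. Since $2s=D+2a-d(y,Tx)$, the bifunction is continuous.

For $0<\delta\le a$, let $H_\delta$ be the set of points $q$ for which $[x,Tx]\cap[x,q]$ has length at least $\delta$. This is a closed subtree. The number $d(y,H_\delta)-\delta$ equals $-\delta$ when $\delta\le s$, and equals $D-2s$ otherwise. Hence
$$f_T(x,y)=\int_0^a\big(d(y,H_\delta)-\delta\big)\,d\delta,$$
which is convex in $y$ and zero at $y=x$. Property (R2) holds because $f_T(x,Tx)=-a^2/2$, and $f_T(x,\cdot)=0$ when $a=0$.

Suppose that $f_T(x,y)\ge0$ and $f_T(y,x)>0$. Let $a',s'$ be the quantities belonging to the pair $(y,x)$. The formula gives $s\le a$, $2s\le D$, $s'<a'$ and $2s'<D$. In particular $s+s'<D$, so
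$$d(Tx,Ty)=(2a-s)+(D-s-s')+(2a'-s')>D.$$
This contradiction proves pseudo-monotonicity.

Finally, let $h(x,y)=\frac14\big(d^2(Tx,y)-d^2(Tx,x)\big)$. It satisfies the first hypothesis of Lemma 2.3, by (2.1). A direct calculation gives
$$f_T(x,y)-h(x,y)=\tfrac12\mu^2-\tfrac14(D-2s+2\mu)^2.$$
Since $0\le\mu\le s\le D$, this has modulus at most $D^2/2$. Lemma 2.3 applies. $\square$

On a surface of variable curvature the sets $H(x,p)$ need not be convex. The following lemma replaces them.

**Lemma 3.1.** *Let $M$ be a Hadamard manifold of dimension two, let $x\ne p$, and put*
$$U(y)=U_{x,p}(y)=d^2(y,p)-d^2(y,x)-d^2(x,p).$$
*There is a continuous convex function $G:M\to\mathbb R$ with $G(x)=0$, $G\le0$ on $\{U\le0\}$, and $G<0$ on $\{U<0\}$.*

*Proof.* Let $\varepsilon=d(x,p)$. Let $\ell$ be a unit speed geodesic through $x=\ell(0)$ perpendicular to $[x,p]$. Use Fermi coordinates $(t,s)$ along $\ell$, with $p=(0,\varepsilon)$. The metric is $ds^2+J^2dt^2$, where
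$$J(t,0)=1,\qquad J_s(t,0)=0,\qquad J_{ss}=\kappa J,$$
and $-\kappa\le0$ is the curvature. Put $\kappa_0(t)=\kappa(t,0)$, $u(t)=U(\ell(t))$ and $Q=\{U\le0\}$.

The function $U$ is convex along geodesics through $x$, with $U(x)=0$ and $\nabla U(x)=-2\log_xp$. Hence $u$ is convex and nonnegative, $Q$ is star-shaped about $x$, and $Q\subset\{s\ge0\}$. By (2.1), $U$ is $2\varepsilon$-Lipschitz, so
$$u(t)\le2\varepsilon s\qquad\text{for }(t,s)\in Q.\tag{3.2}$$

**Step 1: a lower bound for $u''$.** Let $r=d(p,\ell(t))\ge\varepsilon$. Along the segment from $p$ to $\ell(t)$, solve $j''=\kappa j$ with $j(0)=0$ and $j'(0)=1$. Let $\alpha\in(0,\pi)$ be the angle between this segment and $\ell$. At $\ell(t)$ the Hessian of $\frac12d^2(p,\cdot)$ has eigenvalues $1$ and $rj'(r)/j(r)$. Thus
$$u''(t)=2\sin^2\alpha\ \frac{rj'(r)-j(r)}{j(r)}=\frac{2\sin^2\alpha}{j(r)}\int_0^r\tau\,\kappa\,j(\tau)\,d\tau.\tag{3.3}$$

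Let $t$ range over a compact interval. Choose a Lipschitz constant $L$ for $\kappa$ on these segments, so large that $\kappa_0(t)\le L\varepsilon$. On the last portion of each segment, of length $\kappa_0(t)/(2L)$, we have $\kappa\ge\kappa_0(t)/2$ and $j(\tau)\ge\tau\ge\varepsilon/2$. Therefore, on each compact interval,
$$u''\ge c\,\kappa_0^2\qquad\text{for some }c>0.\tag{3.4}$$

**Step 2: the convex hull of $Q$.** Let $W$ be the closed convex hull of $Q$. It lies in the half-plane $\{s\ge0\}$. We claim that
$$u(t)>0\quad\Longrightarrow\quad\ell(t)\notin W.\tag{3.5}$$

Suppose that $t>0$; the other case is symmetric. Choose $t_1\in(0,t)$ with $u(t_1)>0$, and put $z=\ell(t_1)$. Choose $\beta\in(0,\pi/2)$ with $t_1\sin\beta<d(z,Q)$.

If some $y\in Q$ had $\angle_z(x,y)>\pi-\beta$, triangle comparison would give $d(z,[x,y])\le t_1\sin\beta$. This is impossible, because $[x,y]\subset Q$. So $Q$ lies in the sector at $z$ defined by $s\ge0$ and $\angle_z(x,\cdot)\le\pi-\beta$. This sector is an intersection of two closed half-planes, hence convex, and it misses $\ell(t)$. This proves (3.5).

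**Step 3: a convex function on a strip.** We consider
$$g(t,s)=-s+Ns^2w(t)+\frac BN\,u(t)\quad\text{on}\quad\Omega=\{b_-\le t\le b_+,\ |s|\le\rho\},\qquad\rho=\frac1{4N}.$$
We describe $w$ and $b_+$ for $t\ge0$; the side $t\le0$ is treated in the same way. The constant $B>0$ is fixed first, then $b_\pm$. Finally $N$ is taken large, so that in particular $\rho<\varepsilon$. The Hessian of $g$ has entries
$$\nabla^2_{ss}g=g_{ss},\qquad\nabla^2_{st}g=g_{st}-\frac{J_s}Jg_t,\qquad\nabla^2_{tt}g=g_{tt}+JJ_sg_s-\frac{J_t}Jg_t.$$

*Case 1: $u=0$ on $[0,\infty)$.* Take $w=1$ and $b_+=\infty$. By (3.3), every right triangle with vertices $x,p,\ell(t)$, $t>0$, is flat. Hence $J=1$ for $t\ge0$ and $0\le s<\varepsilon$. For $s<0$ we have $J_s\le0$ and $g_s<0$. The Hessian is diagonal, with entries $2N$ and $JJ_sg_s\ge0$.

*Case 2: $u$ has a largest zero $t^*\ge0$.* On $[0,t^*+1]$ put
$$w(t)=\frac1{1-at^2},\qquad a=\frac1{2(t^*+1)^2}.$$
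Then $1\le w\le2$ and $w''-2(w')^2/w=2aw^2\ge2a$. Require $B\ge1/(ac)$, with $c$ from (3.4) for this interval. Choose $b_+\in(t^*,t^*+1]$ with $Bu(b_+)\le1/16$.

On this part of $\Omega$ we have $|g_s|\le2$ and, for large $N$, $|g_t|\le1$. Also $J=1+O(s^2)$, $J_t=O(s^2)$ and $J_s=\kappa_0s+O(s^2)$. With error constants independent of $N$, it follows that
$$\nabla^2_{ss}g=2Nw,\qquad\nabla^2_{st}g=2Nsw'+O(|s|),$$
$$\nabla^2_{tt}g\ge Ns^2w''+\frac{\kappa_0^2}{aN}-2\kappa_0|s|-O(s^2).$$
For large $N$ we conclude that
$$\nabla^2_{tt}g-\frac{(\nabla^2_{st}g)^2}{\nabla^2_{ss}g}\ \ge\ aNs^2+\frac{\kappa_0^2}{aN}-2\kappa_0|s|\ \ge\ 0.$$

Thus the Hessian is positive semidefinite on each side of the geodesic $\{t=0\}$. In both cases $w(0)=1$ and $w'(0)=0$, so $g$ is $C^1$. Hence $g$ is convex along every geodesic segment in $\Omega$.

The function $g$ is bounded on $\Omega$, and $g(x)=0$. For $s\ge0$ we have $g\le-s/2+Bu/N$. This gives $g\le-\rho/4$ on the top side $s=\rho$. By (3.2), it also gives $g\le0$ on $Q\cap\Omega$ once $N\ge4B\varepsilon$.

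**Step 4: extension to $M$.** The bottom side of $\Omega$ is at distance at least $\rho$ from $W$. By (3.5), for large $N$ the lateral sides, when present, are also at positive distance from $W$. So for a large constant $\Lambda$, the convex function
$$g_1=\Lambda\,d(\cdot,W)-\rho/8$$
exceeds $g$ at every point of $\partial\Omega$.

Define $G=\max\{g,g_1\}$ on $\Omega$ and $G=g_1$ elsewhere. Then $G$ is continuous and locally convex, hence convex. It satisfies $G(x)=0$, $G\le0$ on $Q$, and $G(p)=-\rho/8$. If $U(y)<0$ and $y\ne p$, the segment $[p,y]$ extends beyond $y$ to a point of $Q$. Convexity then gives $G(y)<0$. $\square$

**Theorem 3.3.** *Every nonempty closed convex subset of a two-dimensional Hadamard manifold has a pointwise reduction.*

*Proof.* For $p\ne x$, let $G(x,p,\cdot)$ be the function of Lemma 3.1, and put $G(x,x,\cdot)=0$. Since $G(x,p,p)<0$ for $p\ne x$, property (R2) holds. By (2.1),
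$$U_{x,Tx}(y)+U_{y,Ty}(x)\le2d(Tx,Ty)\,d(x,y)-2d^2(x,y)\le0.$$
If $f_T(x,y)\ge0$, then $U_{x,Tx}(y)\ge0$; this includes the case $Tx=x$, where $U_{x,x}=0$. Hence $U_{y,Ty}(x)\le0$, and so $f_T(y,x)\le0$. $\square$

We do not claim $A_2$ or $A_3$ for the bifunctions of Theorem 3.3.

We now turn to nonexistence. For a unit vector $v$ at a point $x$ of a Hadamard manifold $M$, put
$$M_v^+=\{q\in M:\langle\log_xq,v\rangle>0\}.$$

**Lemma 3.2.** *Suppose that the sectional curvatures at $x$ are not all equal. Then there is a unit vector $v$ at $x$ with the following property. For every $\rho>0$, some compact set $K\subset M_v^+\cap B(x,\rho)$ has a convex hull containing a neighbourhood of $x$.*

*Proof.* Necessarily $\dim M\ge3$. Normalize the curvature tensor so that $\langle R(a,b)b,a\rangle$ is the sectional curvature for orthonormal $a,b$.

There are orthonormal vectors $a,b,v$ at $x$ with $\langle R(a,b)b,v\rangle<0$. Otherwise, since $v$ can be replaced by $-v$, all these numbers vanish. Then $R(\cdot,b)b$ is a scalar $\lambda(b)$ on $b^\perp$ for every unit vector $b$, and $\lambda(a)=\lambda(b)$ for $a\perp b$. Any two unit vectors have a common perpendicular, so $\lambda$ is constant, contrary to the hypothesis.

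In normal coordinates at $x$ the geodesic equation reads
$$\ddot y=-\tfrac23R(y,\dot y)\dot y+O(|y|^2|\dot y|^2).$$
Let $y:[-1,1]\to T_xM$ represent the geodesic from $t(a-b)$ to $t(a+b)$. Then $y(s)=t(a+sb)+O(t^3)$ in $C^1$, so $\ddot y=-\frac23t^3R(a,b)b+O(t^4)$. Integrating twice gives
$$y(0)=ta+\tfrac13t^3R(a,b)b+O(t^4).$$
For small $t>0$, the endpoints lie in $B(x,\rho)$ and the midpoint has negative $v$-coordinate.

Move both endpoints slightly in the direction $v$. This gives $q_1,q_2\in M_v^+\cap B(x,\rho)$ whose midpoint $m$ still has $\langle\log_xm,v\rangle<0$. The point $q_3=\exp_x(-\log_xm)$ lies in $M_v^+\cap B(x,\rho)$, and $x$ is the midpoint of $[m,q_3]$.

Let $K$ consist of $q_1$, $q_2$ and a small closed ball about $q_3$. The map sending $q$ to the midpoint of $[m,q]$ is a diffeomorphism of $M$. It therefore carries this ball onto a neighbourhood of $x$. $\square$

The next lemma produces one germ of a vector field at $x$ that is compatible with a zero anywhere in $M_v^+$.

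**Lemma 3.3.** *For each unit vector $v$ at $x$, there is a continuous vector field $V_0$ with $V_0(x)=v$ and the following property. For every compact $K\subset M_v^+$ there are dissipative fields $V_q$ on $M$, $q\in K$, such that $V_q(q)=0$ and all the $V_q$ agree with $V_0$ on a common neighbourhood of $x$.*

*Proof.* Write $s=d(x,y)$ and $p_\eta=\exp_x(\eta v)$. The fields
$$E_\eta(y)=\eta^{-1}\big(\log_yp_\eta-\log_yx\big)$$
extend smoothly in $(\eta,y)$ to $\eta=0$, and $E_\eta(x)=v$. Define
$$V_0(y)=E_0(y)+s^{-1/2}\log_yx,$$
where the second term is $0$ at $x$.

Given $K$, there is $c>0$ such that $d(q,p_\eta)\le d(q,x)-c\eta$ for all $q\in K$ and all small $\eta>0$. By Lemmas 2.1 and 2.4, the field
$$W_q(y)=\eta^{-1}\log_y\big(S_{q,p_\eta}y\big)$$
is dissipative and vanishes at $q$. On $B(x,c\eta)$ it equals $E_\eta+\eta^{-1}\log_yx$.

Take $\eta$ so small that $B(x,3\eta^2)$ lies in $B(x,c\eta)$ and misses $K$. Let $\chi(s)$ equal $1$ for $s\le\eta^2$, equal $0$ for $s\ge2\eta^2$, and be affine in between. On $B(x,3\eta^2)$ define
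$$V_q=\big[\chi E_0+(1-\chi)E_\eta\big]+\max\{s^{-1/2},\eta^{-1}\}\log_yx,\tag{3.6}$$
and put $V_q=W_q$ elsewhere. Then $V_q=V_0$ for $s\le\eta^2$, and $V_q=W_q$ for $s\ge2\eta^2$. It remains to check dissipativity on $B(x,3\eta^2)$.

We have $|E_0-E_\eta|=O(s)$ and $|\chi'|\le\eta^{-2}$. So the bracket in (3.6) has a Lipschitz constant $L$ independent of $\eta$ on this ball.

The last term of (3.6) is the gradient of $-\phi(s)$, where $\phi'(s)=\max\{\sqrt s,s/\eta\}$. The function $\phi(s)-s^2/(4\eta)$ is convex and nondecreasing in $s$, hence convex on $M$. The function $s^2/(4\eta)$ has Hessian at least $1/(2\eta)$.

Along a unit speed geodesic $\gamma$ in the ball, the difference quotients of $\langle V_q,\dot\gamma\rangle$ are therefore at most $L-1/(2\eta)$. This is negative for small $\eta$. $\square$

**Theorem 3.4.** *Let $C$ be a closed convex subset of a Hadamard manifold. Suppose that $C$ has an interior point $x$ at which the sectional curvatures are not all equal. Then, for every $k$, there is no reduction on $C$ with $k$ evaluations.*

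*Proof.* Suppose that there is one. We build mappings at many different scales and show that $k$ evaluations must miss one of the scales.

Take $v$ from Lemma 3.2 and $V_0$ from Lemma 3.3, and put $n=2^{k+1}-1$. Choose $\rho_1>0$ so that the closed ball of radius $3\rho_1$ about $x$ lies in $C$ and $|V_0|\le2$ on it. For $j=1,\dots,n$, choose successively:

- a compact set $K_j\subset M_v^+\cap B(x,\rho_j)$ as in Lemma 3.2;
- fields $V_{j,q}$, $q\in K_j$, as in Lemma 3.3;
- a radius $r_j\in(0,\rho_j)$ such that these fields equal $V_0$ on $B(x,2r_j)$;
- the next radius $\rho_{j+1}=r_j/2$.

Fix $\tau\in(0,r_n/2)$, and let $\Phi_{j,q}$ be the time-$\tau$ map of $V_{j,q}$. Put
$$T_{j,q}=\Phi_{j,q}\circ\Pi_{\rho_j}.$$
By Lemmas 2.1 and 2.4, this mapping is nonexpansive and fixes $q$. Its values lie within $2\rho_j$ of $q$, so it maps $C$ into $C$. The family has two further properties.

**(a)** For each $y$, all mappings $T_{j,q}$ with $d(x,y)\le r_j$ take the same value at $y$.

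Indeed, each of the corresponding $\Pi_{\rho_j}$ fixes $y$. Let $r$ be the least of these radii $r_j$. Up to time $\tau$, the integral curves from $y$ stay in $B(x,2r)$, where all the fields concerned equal $V_0$. They coincide by uniqueness.

In particular, $x'=T_{j,q}x$ does not depend on $j$ or $q$. Since $V_0(x)\ne0$, we may take $\tau$ so small that $x'\ne x$.

**(b)** If $d(x,y)\ge2\rho_j$, then $T_{j,q}y=x'$, because $\Pi_{\rho_j}y=x$.

Now follow the $k$ evaluations that determine $f_T(x,\cdot)$. We maintain a set of indices $j$ such that all the corresponding mappings $T_{j,q}$, $q\in K_j$, have given the same answers so far. Initially this set is $\{1,\dots,n\}$.

By (R3), the next evaluation point $y$ is the same for all these mappings. The intervals $(r_j,2\rho_j)$ are disjoint, so $d(x,y)$ lies in at most one of them. Discard that index, if there is one. The remaining indices fall into two classes, covered by (a) and (b) respectively, and within each class the answer is the same. Keep the larger class.

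A set of at least $2^{i+1}-1$ indices thus leaves at least $2^i-1$. After $k$ evaluations some index $j$ survives. By (R3), the function
$$g=f_{T_{j,q}}(x,\cdot)$$
is the same for all $q\in K_j$.

Lemma 2.2(1) gives $g\le0$ on $K_j$. By convexity and the choice of $K_j$, we have $g\le0$ near $x$. Lemma 2.2(2) now gives $x'=x$, a contradiction. $\square$

**Theorem 3.5.** *For a Hadamard manifold $M$ the following are equivalent.*

1. *$\dim M\le2$, or $M$ has constant sectional curvature.*
2. *Every nonempty closed convex subset of $M$ has a pointwise reduction.*
3. *For some $k$, there is a reduction on $M$ with $k$ evaluations.*

*Proof.* A Hadamard manifold of constant curvature, or of dimension at most one, is Euclidean or a rescaled $\mathbb H^n$. Rescaling does not affect Definition 1.1. So 1 implies 2, by (1.2) and Theorems 3.1 and 3.3. Clearly 2 implies 3.

If 3 holds, Theorem 3.4 shows that at each point all sectional curvatures agree. In dimension at least three, Schur's theorem then says that the curvature is constant. $\square$

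**Remark 3.1.** Using several bifunctions does not avoid Theorem 3.4. Suppose that $F(T)=\bigcap_{i=1}^NEP(f_T^i,C)$ for all $T$, where $N$ is fixed and each $f_T^i$ satisfies (R1) and (R3). The same proof, with $Nk$ evaluations, produces a mapping $T$ for which $x$ solves all $N$ problems although $Tx\ne x$.

**Remark 3.2.** The bound on the number of evaluations cannot be replaced by mere finiteness. Let $C$ be compact, so that $F(T)$ is nonempty, closed and convex [2]. Fix finite $1/j$-nets $Z_j$ of $C$. Let $C_j$ be the closed convex hull of the points of $C$ within $1/j$ of some $z\in Z_j$ with $d(z,Tz)\le2/j$. Then $F(T)\subset C_j$.

The points generating $C_j$ are moved at most $4/j$ by $T$. Compactness and the convexity of $d(\cdot,F(T))$ therefore give $\bigcap_jC_j=F(T)$. So the convex function $g=\sup_j2^{-j}d(\cdot,C_j)$ vanishes exactly on $F(T)$. Put $f_T(x,\cdot)=0$ if $Tx=x$, and otherwise
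$$f_T(x,y)=\max\{g(y)-g(x),\,-g(x)/2\}.$$
If $f_T(x,y)\ge0$, then $g(y)\ge g(x)$ and so $f_T(y,x)\le0$. Properties (R1) and (R2) follow. When $Tx\ne x$, the terms with $2^{-j}\operatorname{diam}C<g(x)/2$ do not affect $f_T(x,\cdot)$. Hence finitely many evaluations determine this function.

Formula (1.2) is monotone. The next theorem shows that on $\mathbb H^n$ a pointwise reduction can only be pseudo-monotone. It also shows that the constancy of (3.1) on a half-space is forced.

**Theorem 3.6.** *Let $G$ define a pointwise reduction on $C=\mathbb H^n$, $2\le n<\infty$. For $p\ne x$, the function $G(x,p,\cdot)$ attains its minimum at every point of $H(x,p)$. Moreover, there is a rotation $T$ for which $f_T$ is not monotone.*

*Proof.* Put $g=G(x,p,\cdot)$, and let $z\in H(x,p)$ and $y\in\mathbb H^n$. Take a complete geodesic $c$ through $z=c(0)$ orthogonal to $\nabla\sigma_{x,p}(z)$. Since
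$$\sinh\sigma_{x,p}(c(t))=\sinh\sigma_{x,p}(z)\cosh t\le0,$$
this geodesic lies in $H(x,p)$. By Lemma 2.2, $g\le0$ on it.

As $t\to\infty$, the segments $[y,c(\pm t)]$ converge to rays $c_\pm$ from $y$ to the two ends of $c$. Convexity and lower semicontinuity give $g\le g(y)$ on both rays, and hence on the segments $[c_-(t),c_+(t)]$. These segments converge to $c$, so $g(z)\le g(y)$. This proves the first assertion. The minimum is negative, by (R2) applied to the constant mapping $p$.

Now take an equilateral triangle $x_1x_2x_3$, with indices modulo $3$. Extend $[x_{i-1},x_i]$ beyond $x_i$ by half its length, to a point $z_i$. Let $T$ be a rotation of $\mathbb H^n$ that turns the plane of the triangle about its centre through a small angle, in the direction $x_1\to x_2\to x_3$.

The direction of rotation at $x_i$ makes an acute angle with $[x_i,z_i]$. So $z_i\in H(x_i,Tx_i)$ when the angle of rotation is small. Write $-m_i<0$ for the minimum of $f_T(x_i,\cdot)$. Then $f_T(x_i,z_i)=-m_i$, and convexity along $[x_{i-1},z_i]$ gives $f_T(x_i,x_{i-1})\ge2m_i$.

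If $f_T$ were monotone, we would have
$$2m_i\le f_T(x_i,x_{i-1})\le-f_T(x_{i-1},x_i)\le m_{i-1}.$$
Summing over $i$ gives a contradiction. $\square$

Combining Theorems 3.5 and 3.6 with (1.2) yields a characterization of flatness.

**Corollary 3.1.** *A Hadamard manifold of dimension at least three has a pointwise reduction with every $f_T$ monotone if and only if it is Euclidean.*

Formula (1.2) and Theorems 3.1 and 3.2 give the following statement about the problem studied in [1].

**Corollary 3.2.** *Let $C$ be a nonempty, locally compact, closed convex subset of a Hilbert space, a real hyperbolic space or a complete $\mathbb R$-tree. Let $f_1,\dots,f_N$ satisfy $A_1$–$A_4$, and let $T_1,\dots,T_m:C\to C$ be nonexpansive. Then the set (1.1) is the common solution set of the equilibrium problems for $f_1,\dots,f_N,f_{T_1},\dots,f_{T_m}$, and all these bifunctions satisfy $A_1$–$A_4$.*

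## 4. Examples

**Example 4.1.** Let $C=\mathbb H^n$, $n\ge2$. For the bifunction (3.1), the step size restriction of [1] is $\lambda<1/4$, and both extragradient subproblems have closed forms. The point
$$z=\operatorname*{argmin}_y\Big\{f_T(x,y)+\frac1{2\lambda}d^2(x,y)\Big\}$$
lies on $[x,Tx]$ at distance $\lambda\tanh d(x,Tx)$ from $x$. The minimizer of $f_T(z,\cdot)+\frac1{2\lambda}d^2(x,\cdot)$ is obtained by moving $x$ towards its nearest point in $H(z,Tz)$ through the distance
$$\min\big\{\lambda\tanh d(z,Tz),\ d(x,H(z,Tz))\big\}.$$

One might try instead $d(x,Tx)\,b(y)$, where $b$ is the Busemann function of the ray from $x$ through $Tx$. This is convex in $y$ and equals (1.2) in Euclidean space. On $\mathbb H^n$ it is not constant on $H(x,Tx)$ when $Tx\ne x$. By Theorem 3.6, it is not a reduction.

**Example 4.2.** The following Hadamard manifolds are homogeneous and have nonconstant curvature:

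- complex hyperbolic space of complex dimension at least two;
- the positive definite $n\times n$ matrices, $n\ge2$, with the affine-invariant metric;
- the product $\mathbb H^2\times\mathbb R$.

By Theorem 3.4, no closed convex set with nonempty interior in these spaces has a reduction with a bounded number of evaluations. In the infinite-dimensional complex Hilbert ball, the same conclusion holds for the closed convex set cut out by a two-dimensional complex subspace.

**Example 4.3.** The existence of a pointwise reduction does not pass to products, even of trees. Let $X=Y\times\mathbb R$, where $Y$ consists of three rays with a common origin. Thus $X$ is a union of three half-planes. Use coordinates $(\xi,h)$, with $\xi\le0$ on the first half-plane and $\xi\ge0$ on each of the other two.

Take $x=(-1,0)$ and $p=(-\frac12,\frac12)$. Then $H(x,p)=\{\xi+h\ge-\frac12\}$. This set contains both points with coordinates $(3,-3)$, and their midpoint is $(0,-3)$. It also contains a neighbourhood of $(-2,3)$.

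Since $x$ is the midpoint of $(0,-3)$ and $(-2,3)$, the convex hull of $H(x,p)$ contains a neighbourhood of $x$. Lemma 2.2, applied to the constant mapping $p$, shows that $X$ has no pointwise reduction. Both factors have one, by Theorem 3.2.
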